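# Locating service centers with precedence constraints in O(m (log log m)²) deterministic time

Claude

*Autonomous unpublished manuscript*

**Abstract**

The minmax isotonic regression problem asks for $n$ centers on the real line, each close to its own weighted customer, and ordered as prescribed by a directed graph. Let $m$ be the total number of nodes and arcs. For general graphs and real data, the best published deterministic bound is $O(m\log n)$, while linear expected time is attainable with randomization. We give a deterministic algorithm which finds an exact optimum in $O(m(\log\log m)^2)$ time, with unit cost for real arithmetic and comparisons. The graph, the customer locations and the positive weights are arbitrary. The algorithm splits the problem into small independent parts without paying for a sort, and uses these parts to answer the questions of a parametric search.

## Introduction

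Suppose that $n$ customers, with positive weights $w_1,\dots,w_n$, are located at points $v_1,\dots,v_n$ of the real line. Customer $i$ is to be served by its own center $x_i$, and a directed graph $G=(V,E)$, $V=\{1,\dots,n\}$, specifies which centers must precede which. The problem is

$$\text{Minimize}\ \ \max_{1\le i\le n} w_i|x_i-v_i|,\qquad\text{subject to}\ \ x_i\le x_j\ \text{ for all }(i,j)\in E. \tag{1}$$

This is the weighted $L_\infty$ version of isotonic regression [1]. When $G$ is a cycle it is the weighted 1-center problem, which is solvable in linear time [13]. We set $m=n+|E|$.

Write $i\preceq j$ if $i=j$ or $G$ has a directed path from $i$ to $j$. Kaufman and Tamir [8] proved that the optimal value of (1) is

$$z^*=\max_{i\preceq j}\frac{v_i-v_j}{1/w_i+1/w_j}. \tag{2}$$

Using parametric search, they evaluated (2) in $O(n\log^2 n+|E|\log n)$ time without forming the transitive closure. Stout [18] reduced the bound to $O(m\log n)$, and he obtained linear time for chains, trees and grids of fixed dimension [19]. Kyng, Rao and Sachdeva [9], building on [10], achieved $O(m)$ expected time for all graphs by random sampling. To our knowledge, $O(m\log n)$ is still the best published deterministic bound for general graphs.

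We solve (1) deterministically in

$$O\big(m(\log\log m)^2\big)$$

time. The gap between the deterministic and the randomized bounds thus shrinks exponentially, although it is not closed. As in [8], arithmetic operations and comparisons on the data have unit cost. The data are never rounded, and their magnitudes do not enter the bound.

The earlier deterministic method pays a logarithmic factor in two places. It sorts the lines $v_i-z/w_i$ at the unknown point $z^*$, and it makes about $\log n$ feasibility tests on the whole graph. To avoid the first cost, we let the graph arrange the lines in lists that a quicksort step can split in bulk. The work is charged to the places where a list breaks, and we show that there are few of these. To avoid the second cost, we answer each test on one small part of the problem only. If an answer proves wrong, the parts which supported it cannot contain the optimum, and their removal pays for the lost work.

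Several ingredients are borrowed. The framework is parametric search [12], and the order of splitting is that of incremental quicksort [16]. Forests are stored as Euler tours [6]. The transfer of paths, and the inequality used to count the transfers, are adapted from Sleator and Tarjan [17]. Lemma 2 adapts Lawler's sequencing rule [11], implemented with envelopes as in [7]. The idea behind Lemma 7, that each candidate for a maximum contributes one step of a common search, is known from the problem of finding extrema by threshold queries; see [5].

We will use the following results. Logarithms are to base 2.

(A) The median of $N$ items can be found in $O(N)$ time [3]. This can also be done with $O(N)$ total work in $(\log N)^{O(1)}$ parallel rounds of comparisons [4].

(B) $N$ items can be sorted with $O(N\log^2N)$ work in $O(\log^2N)$ rounds [2].

(C) Given $N$ points in the plane, one can find in $O(N)$ time a point such that every closed half-plane containing it contains at least $\lfloor N/4\rfloor$ of them. It is the intersection of the two partitioning lines of [14].

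(D) The upper envelope of at most $N$ lines can be kept in a balanced search tree, with $O(\log^2N)$ time per insertion or deletion of a line [15].

## The algorithms

We work with a slightly more general problem. An *instance* $P$ is an acyclic directed graph with lines attached to some nodes. Any node may carry one *upper line*, an affine function of $z$ with positive slope. A node without entering arcs may also carry one *lower line*, an affine function with negative slope.

A *pair* of $P$ consists of a lower line at a node $u$ and an upper line at a node reachable from $u$, possibly $u$ itself. Its value is the abscissa at which the two lines cross. Let $\operatorname{val}(P)$ be the largest value of a pair, or $-\infty$ if there is none. The size $|P|$ is the number of nodes and arcs. A *collection* is a set of disjoint instances, and its size and value are those of their union.

We have $\operatorname{val}(P)>z$ if and only if some pair $(a,b)$ satisfies $a(z)>b(z)$. This can be tested in $O(|P|)$ time by passing maxima along a topological order.

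To represent (1), contract the strong components of $G$ and define

$$a_i(z)=v_i-z/w_i,\qquad b_i(z)=v_i+z/w_i. \tag{3}$$

For each $i$, add a node carrying $a_i$, with an arc into the component of $i$, and a node carrying $b_i$, with an arc from that component. By (2), the resulting instance $P_0$ has value $z^*$. Once $z^*$ is known, one topological pass gives the locations

$$x_j=\max_{i\preceq j}a_i(z^*). \tag{4}$$

They satisfy the precedence constraints and $a_j(z^*)\le x_j\le b_j(z^*)$, so they are optimal. Multiplying $m$ by a constant, we assume that $|P_0|\le m$ and that $m$ is sufficiently large.

Our procedures compare lines at an unknown number $\hat z$. One line is *higher* than another if it is higher immediately to the left of $\hat z$. Identical lines are ordered by index, and $\hat z=-\infty$ is treated as a sufficiently negative number. Two lines crossing at $c$ are compared by asking the *question* "is $\hat z>c$?". Parallel lines need no question.

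A *round* is a batch of comparisons. To resolve a round of $t$ comparisons, we repeatedly ask about the median of the unresolved crossing points. After $j$ questions at most $t/2^j$ comparisons remain. The total time, apart from answering, is $O(t)$.

A procedure may *record* the values of some pairs. We say that it *reduces* $P$ to a collection if the following two conditions hold. Every pair of the collection, and every recorded pair, consists of two lines that form a pair of $P$. If $\operatorname{val}(P)=\hat z$, one of these pairs has value $\hat z$. A succession of reductions is again a reduction.

**Lemma 1.** *Each of the following operations reduces $P$.*

(a) *(Cutting.) Take a set of lower lines, each at least as large at $\hat z$ as every lower line outside the set. Replace $P$ by the instance induced by the nodes reachable from this set, and the instance induced by the other nodes.*

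(b) *(Retiring.) Delete a set of sinks, recording the pair at any of them that carries two lines. Give each remaining node the lowest of its own upper line and those of its deleted successors, if there is any.*

**Proof.** Neither operation creates a new pair of lines. Suppose that $\operatorname{val}(P)=\hat z$, and take a pair $(a,b)$ with $a(\hat z)=b(\hat z)$, joined by a path from $u$ to $u'$. It suffices to find a surviving or recorded pair $(a',b')$ with $a'(\hat z)\ge b'(\hat z)$.

In (a), the path lies in one of the two instances unless $u'$ is reachable from the chosen set and $a$ is outside it. In that case, replace $a$ by a chosen line that reaches $u'$.

In (b), the pair is recorded if $u=u'$ and this node is deleted. Otherwise, the last surviving node of the path carries an upper line that is at most $b(\hat z)$ at $\hat z$. □

Instances with few lines can be solved directly.

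**Lemma 2.** *The value of an instance $P$ with at most $N$ lines, $N\ge2$, can be computed in $O(|P|+N\log^2N)$ time.*

**Proof.** Repeatedly delete sinks without an upper line. This does not change the value. Stop if no lower line remains.

Otherwise, let $F$ be the upper envelope of all the remaining lower lines, and let $H$ be the upper envelope of the upper lines at the sinks. The first is decreasing and the second is increasing, so they cross at a unique abscissa $\rho$. A lower line attaining $F(\rho)$ reaches some sink, and forms with it a pair of value at least $\rho$. An upper line attaining $H(\rho)$ belongs only to pairs of value at most $\rho$. We may therefore note $\rho$, delete this upper line and repeat. The answer is the largest $\rho$ noted.

By (D), each update of an envelope takes $O(\log^2N)$ time, and so does each binary search for $\rho$. □

Next we obtain a coarse splitting, using only a few tests on the whole graph. For a set $X$ of lower lines, let $P[X]$ denote $P$ with all other lower lines removed.

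**Lemma 3.** *Let $|P|\le m$ and $2\le k\le\sqrt{m/20}$. In $O(m\log^2k)$ time one can find a set $X$ of $O(m/k)$ lower lines and a collection $Q$, of size at most $m$ and with members of size at most $m/k$, such that*

$$\operatorname{val}(P)=\max\{\operatorname{val}(Q),\operatorname{val}(P[X])\}.$$

**Proof.** Take $\hat z=\operatorname{val}(P)$, so that a question is answered in $O(m)$ time. We maintain a sequence of groups of lower lines, ordered by their values at $\hat z$. Initially there is one group and $X$ is empty.

In one stage, apply (C) to each group with more than $m/k^2$ lines, representing a line by its slope and intercept. The point obtained represents a line $\lambda$. At every abscissa, at most $4/5$ of the group is strictly above $\lambda$ and at most $4/5$ is strictly below it.

Compare the lines of all these groups with their respective $\lambda$ in one round, but stop after $\lceil2\log k\rceil$ questions. Move the unresolved lines, at most $m/k^2$ in all, to $X$. Divide the rest of each group into the lines above $\lambda$, those identical to it and those below it. Divide the identical lines further, arbitrarily, into groups of at most $m/k^2$.

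After $O(\log k)$ stages every group has at most $m/k^2$ lines, and $|X|=O(m/k)$. Remove $X$ from a copy of $P$, and apply Lemma 1(a) to the groups from the highest down. This takes $O(m)$ time in total.

Let $Q$ consist of the instances cut off that have size at most $m/k$. There are at most $k$ larger ones. Add their lower lines, at most $m/k$ in all, to $X$, so that their pairs are pairs of $P[X]$. The equality now follows from Lemma 1. □

We turn to the main procedure. Its input is an instance $P$ of size $M\le m$ and a number $s>0$, and it reduces $P$ to instances of size at most $s$. Set

$$\sigma=\lceil\log m\rceil,\qquad D=10\sigma^2,\qquad q=s/\sigma^2. \tag{5}$$

The procedure keeps a stack of disjoint node sets $T_1,\dots,T_d$, called *territories*. The top one is always denoted by $T_d$. A node of $T_j$ has *level* $j$, and a node in no territory is *free*.

A node of a territory may have one of its leaving arcs as its *pointer*. A pointer is kept until one of its ends is deleted. The pointers with both ends in $T_j$ make $T_j$ a rooted forest, in which the head of a pointer is the parent of its tail. A *leaf* is a node without children.

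Initially $d=1$, the territory $T_1$ consists of the nodes with lower lines, and there are no pointers. We maintain three properties.

(I1) Every pointer leads to a node of the same or a greater level.

(I2) The leaves of the territories are exactly the remaining nodes with lower lines.

(I3) If $j<j'$, the lower lines in $T_{j'}$ are higher than those in $T_j$.

By (I1), a root $x$ of $T_d$ has no pointer. If it has a leaving arc $(x,y)$, a *climb* from $x$ makes this arc its pointer and proceeds as follows.

- If $y\in T_d$, then $x$ becomes a child of $y$ and the climb ends.
- If $y$ is free, it joins $T_d$ with child $x$ and the climb ends.
- Otherwise, let $x'$ be the root of the tree containing $y$. *Transfer* the tree path from $y$ to $x'$ into $T_d$, making $x$ a child of $y$. The subtrees that hung from this path are *detached*: they stay in their territory as separate trees and keep their pointers. If $x'$ has no pointer the climb ends. If it has one, the climb continues with that pointer in the role of $(x,y)$.

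**Algorithm 1.**

*Step 1.* While some root of $T_d$ has a leaving arc, climb from it.

*Step 2.* The roots of $T_d$ are now sinks. If there are more than $q/D$ of them, retire them by Lemma 1(b) and return to Step 1.

*Step 3.* If $T_d$ has at most $q$ leaves, cut off the instance reachable from these leaves by Lemma 1(a), and pop $T_d$. Then go to Step 5 if the stack is empty, and to Step 1 if it is not.

*Step 4 (a split).* List the leaves of $T_d$ in depth-first order, take every $\sigma$th leaf as a sample, and find the median of the sampled lines. Call a leaf *high* if its line is higher than this median, and *low* otherwise. Move the nodes having a high leaf in their subtree to a new top territory. The maximal subtrees left behind are also said to be detached. Return to Step 1.

*Step 5.* Output the nonempty instances cut off in Step 3 that have size at most $s$. In each larger one, sort the lower lines, find for each upper line the highest lower line that reaches it, and record these pairs.

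**Lemma 4.** *Algorithm 1 maintains (I1)–(I3), and reduces $P$ to a collection of size at most $M$ whose members have size at most $s$. Moreover:*

(a) *Levels never exceed $D$, and each node takes part in at most $D$ splits.*

(b) *There are at most $DM/q$ splits, and Step 2 retires roots at most $DM/q$ times.*

(c) *The number of roots of the territory being split, summed over all splits, is at most $M$.*

**Proof.** A climb moves an entire path of pointers to the top level, and a split moves a node only together with its parent. Thus (I1) is preserved.

Every transferred node has an entering arc, so it carries no lower line. It has a child after the transfer, and the detached subtrees are left intact. In a split, every moved nonleaf keeps a child. Finally, a node is deleted only together with all its remaining successors, so a surviving node loses no child through deletions. This proves (I2).

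Lower lines change territory only in splits, which gives (I3). By (I2), Step 3 removes all of $T_d$, and by (I3), Lemma 1(a) applies to it. Step 5 records $\hat z$ if one of the larger instances has this value. When the stack is empty no lower line remains, so the rest of the graph has no pairs. Hence the algorithm is a reduction.

A split occurs only if the number of roots is between $1$ and $q/D$. The number of leaves then satisfies $\ell>q\ge D\ge10\sigma$. Each side of the split therefore receives at least

$$\big\lfloor\lfloor\ell/\sigma\rfloor/2\big\rfloor\ge\ell/(3\sigma) \tag{6}$$

sampled leaves.

Give the initial territory generation $0$, and give both parts of a split the next generation. By (6), a territory of generation $g$ has at most $m(1-1/(3\sigma))^g$ leaves when it is created, so $g\le3\sigma^2$. Its level is at most $g+1$. Generations are nondecreasing up the stack, so a transfer never moves a node to an earlier generation. This proves (a).

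The territories of one generation have disjoint sets of leaves, so at most $M/q$ of them are split. Each retirement in Step 2 deletes more than $q/D$ nodes. This proves (b), and (c) follows because a territory being split has at most $q/D$ roots. □

A single climb may pass through almost all the territories. The next lemma shows that on average it passes through only $O(\log D)$ of them.

**Lemma 5.** *Algorithm 1 transfers $O(M\log D)$ paths and detaches $O(M\log D)$ subtrees.*

**Proof.** The *gap* of a pointer is the level of its head minus the level of its tail. Define

$$\Phi=\sum_{\text{pointers}}\log\frac{D}{\max\{\text{gap},1\}}. \tag{7}$$

Initially $\Phi=0$, and every term is nonnegative. Splits do not decrease any gap, and deletions only remove terms. Hence only climbs can increase $\Phi$.

Consider a climb that transfers $r\ge1$ paths, from levels $d-J_1,\dots,d-J_r$, where $D\ge J_1>\dots>J_r\ge1$. Let $y_i$ be the first node of the $i$th path. The new pointer adds at most $\log D$ to $\Phi$. The pointer leaving the last path, if there is one, also adds at most $\log D$.

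For $i<r$, the pointer from the $i$th path to $y_{i+1}$ changes its gap from $J_i-J_{i+1}$ to $0$. Its term increases by $\log(J_i-J_{i+1})$. On the other hand, $y_{i+1}$ has an entering arc, so by (I2) it had a child in its own territory. This child is detached, and the gap of its pointer changes from $0$ to $J_{i+1}$. That term decreases by $\log J_{i+1}$. No other gap decreases.

For $\alpha>\beta>0$, the inequality $4\beta(\alpha-\beta)\le\alpha^2$ gives

$$\log\frac{\alpha-\beta}{\beta}\le2\log\frac{\alpha}{\beta}-2.$$

The climb therefore increases $\Phi$ by at most

$$2\log D+\sum_{i<r}\Big(2\log\frac{J_i}{J_{i+1}}-2\Big)\le4\log D-2(r-1). \tag{8}$$

A climb without transfers adds at most $\log D$. Every climb creates a pointer, and no arc becomes a pointer twice, so there are at most $M$ climbs. Since $\Phi\ge0$, summing (8) bounds the number of transfers.

A detached subtree is either a whole tree left behind in a split, or its root has a pointer whose gap has just changed from zero to a positive number. There are at most $M$ of the first kind, by Lemma 4(c). A gap becomes zero only when a pointer is created or when a climb continues along it after a transfer. This bounds the second kind. □

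**Proposition 6.** *There is an integer $\Lambda=(\log m)^{O(1)}$ with the following property. Let $Q$ be a collection of size at most $m$ with members of size at most $s_0$, and let $0<s\le s_0$. For every $\hat z$, Algorithm 1 can be run on all the members of $Q$ with at most $\Lambda s_0/s$ questions in all, and in $O(|Q|(\log\log m)^2)$ time apart from answering them.*

**Proof.** We first implement the algorithm for one member, of size $M$.

*Representation.* A territory is stored as a list of brackets. Each node contributes an opening and a closing bracket, which enclose the brackets of its children. Thus every subtree is an interval. Each node has links to its two brackets, and the brackets of roots are marked.

The list is cut into linked chunks of at most $D$ brackets, such that any two adjacent chunks together have more than $D$. Each chunk is labelled with its territory and stored in a 2–3 tree. A vertex of this tree counts the brackets of each kind below it, including the opening brackets of leaves. It also stores the highest and the lowest of these leaves' lower lines. An update merely flags these two entries as outdated at the vertices it affects.

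With a constant number of splits and concatenations of 2–3 trees, we can insert, delete or mark a bracket, or move an interval within its list, in $O(\log D)$ time. The territory of a node is found within the same bound. Moving an interval of length $t$ to another list takes $O(\log D+t/D)$ time. So does a *scan*, which passes over $t$ brackets to reach the next bracket of a prescribed kind.

*Step 1.* The roots are listed by jumping from each tree to the next. Each root examined either receives a new pointer or is a sink. A sink is then deleted in Step 2 or 3, or is counted in Lemma 4(c). Thus there are $O(M)$ examinations.

For a transfer, start at the opening bracket of $y$. Scan leftwards for closing brackets and rightwards for opening brackets, stopping at the marked brackets of the root. Each unmarked bracket found belongs to the root of a hanging subtree. Move this subtree to the end of its list, mark its root, and continue the scan. What remains is the path, which is moved as one interval.

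A transfer of $t$ nodes that detaches $p$ subtrees thus takes $O((1+p)\log D+t/D)$ time. A node gains a level whenever it is transferred, so the terms $t/D$ sum to at most $M$. By Lemma 5, Step 1 takes $O(M\log^2D)$ time in all.

*Steps 2, 3 and 5.* Nodes are deleted in reverse topological order. Each is then free or a root, and the deletions take $O(M\log D)$ time in all. Each retirement finds the new upper lines by tournaments, in $O(\log m)$ rounds and with at most one comparison per deleted arc.

An instance sorted in Step 5 has size greater than $s$ and at most $s/\sigma^2$ lower lines. By (B), this step takes $O(M)$ time and $O(\log^2m)$ rounds.

*Step 4.* First recompute the outdated entries from the bottom up, in $O(\log D)$ rounds. This work is charged to the updates that flagged them.

Suppose that the territory has $t$ nodes and $\ell$ leaves, and that the split detaches $p$ subtrees. The $N=\lfloor\ell/\sigma\rfloor$ samples are located by the counts, and their median is found by (A). Call two consecutive leaves a *change* if one is high and the other is low. There are at most $2p$ changes. We locate them in $O(\log D)$ rounds by inspecting every chunk and descending into the vertices that have both a high and a low leaf below them. Every such vertex has a change below it.

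We now know the maximal stretches of the list that contain a low leaf but no bracket of a high leaf. There are at most $p$ of them. The subtrees to be detached are the maximal subtrees contained in these stretches.

In a stretch, all unmatched closing brackets precede all unmatched opening brackets. Starting from the left end, scan to the next opening bracket. If its partner lies in the stretch, report the subtree, jump past it and repeat. Otherwise stop. Do the symmetric thing from the right end. The two passes together find all the required subtrees. Positions are compared in $O(\log D)$ time after numbering the chunks.

The split therefore takes $O((N+p)\log D+t/D)$ time. The terms $t/D$ sum to at most $M$ by Lemma 4(a), and the numbers $p$ sum to $O(M\log D)$ by Lemma 5.

It remains to sum $N$. Call a split *balanced* if each side has at least $\ell/6$ leaves. A leaf takes part in $O(\log m)$ balanced splits, so these use $O(M\log m/\sigma)=O(M)$ samples.

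In an unbalanced split, consider the $N$ blocks of $\sigma$ consecutive leaves that end at the samples. By (6), at least $\ell/(3\sigma)$ blocks have their sample on the smaller side. Fewer than $\ell/(6\sigma)$ blocks lie entirely on that side. Hence at least $N/6$ blocks contain a change, and $N\le12p$. Altogether, the time for one member is $O(M\log^2D)$.

*Questions.* By Lemma 4(b) and (5), each member needs at most $(s_0/s)(\log m)^{O(1)}$ rounds. We run all the members side by side and merge their rounds. Each merged round requires $O(\log m)$ questions. Since $\log D=O(\log\log m)$, the proposition follows. □

We cannot afford to answer these questions by tests on the whole problem. The next lemma answers them with small instances that are already available.

**Lemma 7.** *Let $Q$ and $Q'$ be collections of size at most $\mu$, where the members of $Q$ have size at most $s$, $s\ge1$, and $B=\mu/(24s)$ is a positive integer. Let $\Pi$ be a deterministic procedure which, for every $\hat z$, halts within time $W$ after at most $B$ questions. In $O(\mu+W)$ time one can achieve one of the following.*

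(i) *Run $\Pi$ with correct answers for $\hat z=\max\{\operatorname{val}(Q),\operatorname{val}(Q')\}$.*

(ii) *Discard members of $Q$, without changing this maximum, so that $|Q|\le\mu/4$.*

**Proof.** Pack the members of $Q$ into at most $24B+1$ *witnesses*, each of size at most $2s$. Divide the execution of $\Pi$ into steps. A step ends when a question has been answered or when $\lceil W/B\rceil$ time has elapsed. Then $\Pi$ halts within $3B$ steps, and we let any later steps be empty. Overwritten memory cells are logged, so a step can be undone in time proportional to its length.

We keep a stack of executed steps, each with one witness. We also keep the interval $(\alpha,\beta]$ of numbers consistent with their answers, initially the whole line. Each witness $R$ in turn is treated as follows.

1. While $\operatorname{val}(R)>\beta$, undo the top step, restore the previous interval, and discard the witness of that step.
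2. Execute the next step and push it with $R$. If it asks about a point $c\notin(\alpha,\beta)$, the interval determines the answer. If $c\in(\alpha,\beta)$, answer yes and set $\alpha=c$ when $\operatorname{val}(R)>c$, and otherwise answer no and set $\beta=c$.

The value of a stacked witness is at most the number $\beta$ in force just after its own step. Hence a witness is discarded only in favour of one of larger value, and $\hat z$ is unchanged. The interval is never empty, so the bounds assumed for $\Pi$ apply. Each witness is pushed once and popped at most once. The total time is $O(B(s+W/B))=O(\mu+W)$.

If at most $3B$ witnesses remain at the end, their size is at most $6Bs=\mu/4$, and (ii) holds.

Otherwise $\Pi$ has halted, and every witness above position $3B$ has value at most the final $\beta$. Test whether $\hat z>\beta$, in $O(\mu)$ time. If so, discard all these witnesses, and again (ii) holds. If not, all the negative answers were correct. The positive answers were also correct, because a finite $\alpha$ was exceeded by the value of some witness. Thus (i) holds. □

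We can now let each finely split part of the problem answer the questions needed to split the next part twice as finely. Set

$$k=\Lambda\sigma^3,\qquad s_j=\frac{m}{2^jk},\qquad\mu=48\Lambda s_0=\frac{48m}{\sigma^3}. \tag{9}$$

Algorithm 2 keeps a *pool* of instances, each of size at most $s_0$, and an initially empty *chain* of collections $Q_0,Q_1,\dots$. The collection $Q_j$ has size at most $\mu$, and its members have size at most $s_j$.

**Algorithm 2.**

*Step 1.* Apply Lemma 3 to $P_0$. In the resulting instance $P_0[X]$, reverse all arcs and negate all lines, and apply Lemma 3 again. Solve the instance left by this second application by Lemma 2, and record its value. Put the members of the two collections in the pool.

*Step 2.* If the pool has size less than $\mu$, go to Step 5. Otherwise remove from it a collection $Q'$ with $\mu/2\le|Q'|\le\mu$.

*Step 3.* If the chain is empty, set $Q_0=Q'$ and return to Step 2.

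*Step 4.* Let $Q_j$ be the last collection of the chain. Apply Lemma 7 to $Q_j$ and $Q'$, where $\Pi$ runs Algorithm 1 on $Q'$ with target size $s_{j+1}$.

- In case (i), keep the values recorded by $\Pi$. If $s_{j+1}\ge1$, append its output to the chain as $Q_{j+1}$. (If $s_{j+1}<1$, the output is empty.)
- In case (ii), remove $Q_j$ from the chain, and return its remaining members and $Q'$ to the pool.

Return to Step 2.

*Step 5.* Solve the union of the pool and the chain by Lemma 2, and record its value. Take $z^*$ to be the largest recorded value, and compute the locations by (4).

**Theorem 8.** *For every directed graph, real customer locations and positive weights, Algorithm 2 finds an optimal solution of (1). It is deterministic and takes $O(m(\log\log m)^2)$ time with unit-cost arithmetic and comparisons.*

**Proof.** The upper lines of $P_0[X]$ are at sinks. Reversing the arcs and negating the lines therefore gives an instance, with the roles of upper and lower lines exchanged and the values of all pairs unchanged.

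By Lemma 3, after Step 1 the largest of the recorded values and the values of the pool and the chain is $z^*$. We show that Step 4 preserves this property. Lemma 7 applies because, by (9),

$$\frac{\mu}{24s_j}=2^{j+1}\Lambda=\frac{\Lambda s_0}{s_{j+1}},$$

which is the number of questions allowed in Proposition 6. Case (ii) preserves the maximum by definition. In case (i), no value larger than $\hat z$ is introduced. Either $Q_j$ has value $\hat z$, or $Q'$ has this value and the reduction retains it. Thus Step 5 finds $z^*$.

The two applications of Lemma 3 take $O(m\log^2k)=O(m(\log\log m)^2)$ time. The instance solved in Step 1 has $O(m/k)$ lines of each kind, so Lemma 2 takes $O(m)$ time.

Call an iteration successful if it starts the chain in Step 3 or ends in case (i). A successful iteration reduces the size of the pool by at least $\mu/2$. An unsuccessful one increases it by at most $\mu/4$ and shortens the chain. There are therefore no more unsuccessful iterations than successful ones. Since the pool starts with size at most $2m$, there are $O(m/\mu)$ iterations. Each takes $O(\mu(\log\log m)^2)$ time, by Proposition 6 and Lemma 7.

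Finally, the chain has at most $\sigma+1$ collections. The instance in Step 5 has size $O(\sigma\mu)=O(m/\sigma^2)$, and Lemma 2 solves it in $O(m)$ time. □

## Generalizations and concluding comments

The algorithm uses only that the functions in (3) are affine, with negative and positive slopes respectively. For any such functions it finds the least $z$ for which the system

$$a_i(z)\le x_i\le b_i(z),\quad i=1,\dots,n;\qquad x_i\le x_j,\quad(i,j)\in E, \tag{10}$$

is feasible. Indeed, feasibility requires $a_i(z)\le b_j(z)$ whenever $i\preceq j$, and formula (4), evaluated at $z$, shows that this is sufficient. In particular, a customer may weight deviations to the left and to the right differently, and may have a fixed additive cost.

The multi-valued model of [8], in which a center serves several customers, is covered as well. In constructing $P_0$ we attach two nodes for each customer to the component of its center. Theorem 8 then holds with $m$ counting centers, customers and arcs.

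The method does not cover the constraints $x_i\le x_j+a_{ij}$ with arbitrary offsets, also considered in [8]. Lemma 1(a) relies on the fact that the higher of two lower lines dominates the other at every node that both reach, and offsets destroy this property.

It remains open whether (1) can be solved in deterministic linear time for all graphs and real data. In Algorithm 1, one factor $\log\log m$ comes from the number of transfers in Lemma 5, and the other from the operations on chunks.
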